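# The largest eigenvalue of the linkage disequilibrium matrix in a neutral population

Claude

*Autonomous unpublished manuscript*

## Summary

Normal approximations for pathway tests rest on an assumption about the largest eigenvalue of the sample linkage disequilibrium matrix. We ask how large this eigenvalue is when the genotypes are produced by neutral evolution. We consider $n$ individuals from a stationary, randomly mating population, typed at the $p$ common variants of one contiguous region. The mutation and recombination rates per site are fixed, and $p$ is at most polynomial in $n$.

If $p/n$ outgrows every power of $\log n$ then, away from a sequence of critical growth rates, the eigenvalue is asymptotic to $(p/n)(1+F)/2$, where $F$ is the number of copies of the most frequent haplotype in the sample. We show that $F$ follows an explicit step function of the growth exponent. For $p$ between the orders $n^2$ and $n^{3-\xi}$, with $\xi>0$, the centred eigenvalue has a possibly truncated Fréchet limit. For bounded $p/n$ we prove only that the eigenvalue lies between the orders $\log p$ and $\log^2p$. In this model the eigenvalue condition of Liu et al. (2019) holds if and only if $p=o(n^2)$, yet with Gaussian errors their statistic keeps its normal null limit up to $p=n^{3-\xi}$.

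*Some key words*: Coalescent with recombination; Genetic pathway analysis; Identity by descent; Largest eigenvalue; Linkage disequilibrium; Wright–Fisher diffusion.

## 1. Introduction

Association between a trait and a large set of genetic variants is often tested by summing squared marginal statistics. The null distribution of the sum depends on the eigenvalues of $\Sigma$, the sample correlation matrix of the $p$ variants. Liu et al. (2019) obtained a normal limit, for $p$ proportional to the sample size $n$, with the key assumption that $\|\Sigma\|_2=o(p^{1/2})$. They supported it by bounding $\|\Sigma\|_2$ by the largest absolute column sum, which is small if correlations decay geometrically along the genome.

The standard model of population genetics does not give geometric decay. Under neutral drift and recombination, the squared correlation between two sites behaves like the reciprocal of their distance (Ohta & Kimura, 1971). Correlations of that size sum to order $p^{1/2}$, exactly where the column-sum argument ceases to be useful. Moreover, a random sample contains individuals who have inherited long segments from a recent common ancestor. It is therefore unclear whether evolution produces genotypes that satisfy the assumption.

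Earlier work has addressed other aspects of this matrix. Multilocus expansions (Bhaskar & Song, 2012) and Gaussian approximations (Jenkins et al., 2015) keep the number of loci fixed. The effective number of chromosome segments (Goddard, 2009) summarizes the second moment of the spectrum, and eigenvalue profiles have been studied by simulation (Pocrnic et al., 2019). Random matrix treatments of the leading eigenvalues start from independent markers, or from an effective number of them (Patterson et al., 2006; Bryc et al., 2013). The latter authors observed empirically that relatives distort the spectrum. McVean (2009) linked principal components to mean coalescence times, and a recent preprint derives limiting spectral distributions in a spatial model (arXiv:2612.29368). We know of no earlier result on the largest eigenvalue under the coalescent with recombination.

In this paper we determine the order of $\|\Sigma\|_2$ in that model when $p/n\geq(\log p)^{1+\xi}$, and bound it to within a logarithmic factor otherwise. For faster noncritical growth we find the leading constant, and for $p$ between the orders $n^2$ and $n^{3-\xi}$ we find the limiting distribution. Throughout, $p$ is at most polynomial in $n$.

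The main step is a polylogarithmic bound for the population covariance matrix. Applying a Markov generator to a trace power is a known route to matrix concentration (Huang & Tropp, 2021). Here recombination deletes off-diagonal blocks, which turns stationarity into a recursion over intervals. We then reduce the sample matrix to its few large entries, in the spirit of work on sparse graphs (Krivelevich & Sudakov, 2003) and heavy-tailed matrices (Soshnikov, 2004).

## 2. Methods

### 2.1. *Model and statistics*

Let $y=X\alpha+G\beta+\varepsilon$, where $X$ is a nonrandom $n\times d$ matrix of full rank that includes the intercept, $G$ is the $n\times p$ genotype matrix, and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $G$. Let $P_X$ project onto the orthogonal complement of the columns of $X$, and let $D$ be the diagonal part of $G^{\mathrm T}P_XG$. The objects studied by Liu et al. (2019) are

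$$\Sigma=D^{-1/2}G^{\mathrm T}P_XGD^{-1/2},\qquad A=P_XGD^{-1}G^{\mathrm T}P_X,$$

$$A_1=A-\frac{p}{n-d}P_X,\qquad T_{\mathrm H}=\frac{y^{\mathrm T}A_1y}{2^{1/2}\hat\sigma^2\|A_1\|_{\mathrm F}}.$$

Their eigenvalue condition is

$$\|\Sigma\|_2=o(p^{1/2}).\tag{1}$$

Since $\operatorname{tr}A=p$, we always have $\|\Sigma\|_2=\|A\|_2\geq\max(p/n,\|A_1\|_2)$.

To model $G$, consider $L$ biallelic sites in a row. A population is a probability distribution $\pi$ on haplotypes $h\in\{0,1\}^L$. The neutral Wright–Fisher diffusion has generator

$$\mathcal L\Phi=\frac12\sum_h\pi(h)\,\partial^2_{1_h-\pi}\Phi+\frac\theta2\sum_{j=1}^L\partial_{\pi^{[j]}-\pi}\Phi+\frac\rho2\sum_{r=1}^{L-1}\partial_{\pi^{(r)}-\pi}\Phi.\tag{2}$$

Here $\partial$ is a directional derivative and $1_h$ is a point mass. The distribution $\pi^{[j]}$ is obtained by flipping the allele at site $j$, and $\pi^{(r)}$ is the product of the marginals of $\pi$ on the sites $j\leq r$ and $j>r$. The three terms represent drift, mutation and recombination. We draw $\pi$ from the stationary law, so that $E(\mathcal L\Phi)=0$ for every polynomial $\Phi$.

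Given $\pi$, we draw $2n$ independent haplotypes $h_1,\ldots,h_{2n}$, and individual $i$ has genotype $h_{2i-1}+h_{2i}$. This is a sample from the coalescent with recombination (Hudson, 1983). The matrix $G$ retains the sites whose sample minor allele frequency is at least $m_0$.

Every result below assumes that $\theta>0$, $\rho>0$, $m_0\in(0,1/2)$ and $d$ are fixed, and that

$$n\to\infty,\qquad L\to\infty,\qquad \log L=O(\log n).\tag{3}$$

Each population allele frequency $f_j$ has the $\mathrm{Be}(\theta,\theta)$ distribution. Put $\mu=\operatorname{pr}(m_0\leq f_j\leq1-m_0)$ and $\gamma=\mu L/n$. Then $p/L\to\mu$ in probability, so $\gamma$ is the deterministic counterpart of $p/n$.

### 2.2. *The order of the largest eigenvalue*

We begin with the population. Let $V$ be the $L\times L$ covariance matrix of a haplotype drawn from $\pi$.

**Lemma 1.** *There is a constant $C$, depending only on $\theta$ and $\rho$, such that $E\|V\|_2\leq C\log^2L$ for all $L\geq2$.*

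Thus the norm is far smaller than the column sums suggest. The lemma gives the upper bound in the following theorem. The lower bound comes from identical haplotypes in the sample.

**Theorem 1.** *Under (3),*

$$\frac{\gamma\log L}{\log(1+\gamma)}=O_{\mathrm p}(\|\Sigma\|_2),\qquad \|\Sigma\|_2=O_{\mathrm p}\left\{\frac{\gamma\log L}{\log(1+\gamma/\log L)}\right\}.$$

*Remark* 1. The two bounds have the same order if $\gamma\geq(\log L)^{1+\xi}$ for some $\xi>0$. If $\gamma$ is bounded, they are of orders $\log L$ and $\log^2L$. In particular $\|\Sigma\|_2$ diverges in the regime of Liu et al. (2019), whereas geometric decay of its entries would keep it bounded.

### 2.3. *The leading constant*

For a matrix with independent bounded standardized entries, the largest eigenvalue is asymptotic to $p/n$ when $p/n\to\infty$. The next theorem gives the factor by which common ancestry raises it. Let $F$ be the largest number of sampled haplotypes that agree at all $L$ sites, and let $\kappa=\log n/\log\gamma$.

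**Theorem 2.** *Suppose that (3) holds, that $\log\gamma/\log\log n\to\infty$, and that $\kappa$ tends to infinity or to a limit that is not an integer. Then, in probability,*

$$\frac{\|\Sigma\|_2}{(p/n)(1+F)/2}\to1,\qquad \frac{F}{1+\lfloor\kappa\rfloor}\to1.$$

*In particular, if $L\asymp n^\nu$, where $\nu>1$ and $1/(\nu-1)$ is not an integer, then in probability*

$$\frac np\|\Sigma\|_2\to1+\frac12\left\lfloor\frac1{\nu-1}\right\rfloor.$$

The limit is $1$ for $\nu>2$, $3/2$ for $3/2<\nu<2$, $2$ for $4/3<\nu<3/2$, and so on. It does not depend on $\theta$, $\rho$ or $m_0$. Each step is $1/2$ because an additional carrier shares one of its two haplotypes with the others.

### 2.4. *The limiting distribution at and beyond the last step*

When $L$ reaches the order $n^2$, pairs that share the whole region become scarce, and the longest shared segment determines the eigenvalue.

**Theorem 3.** *Suppose that $L\leq n^{3-\xi}$ for some $\xi>0$ and that $(\rho L/2)^{1/2}/n\to\tau\in(0,\infty]$. Let $\mathcal E$ be a standard exponential variable. Then both*

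$$\frac{(2\rho L)^{1/2}}{p}\left(\|\Sigma\|_2-\frac pn\right)\qquad\text{and}\qquad\frac{(2\rho L)^{1/2}}p\|A_1\|_2$$

*converge in distribution to $\min(\tau,\mathcal E^{-1/2})$.*

For $\tau=\infty$ this is the Fréchet law of index 2. For finite $\tau$ there is an atom at $\tau$, because a shared segment cannot be longer than the region.

### 2.5. *Consequences for pathway testing*

We can now say exactly when the eigenvalue condition is met.

**Corollary 1.** *Under (3), condition (1) holds in probability if and only if $L=o(n^2)$.*

The test remains valid beyond this range.

**Corollary 2.** *Suppose that (3) holds, that $L\leq n^{3-\xi}$ for some $\xi>0$, that $\beta=0$, and that $\hat\sigma^2/\sigma^2\to1$ in probability. Then the conditional distribution of $T_{\mathrm H}$ given $G$ converges weakly to $N(0,1)$, in probability.*

*Remark* 2. In the setting of Theorem 3, normality is a borderline phenomenon. The $r$th largest eigenvalue of $A_1$ is of order $(p/r)^{1/2}$ for each fixed $r$. The proof shows that the largest is negligible relative to $\|A_1\|_{\mathrm F}$ by using the divergence of the harmonic series.

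## 3. Discussion

In the range of Theorems 2 and 3, the largest eigenvalue is determined by a small group of individuals with a recent common ancestor. It can exceed the value for independent markers by a fixed or diverging factor although mating is completely random. An outlying eigenvalue for a long contiguous region is therefore not by itself evidence of population structure.

We have not found the exact order for bounded $p/n$. We conjecture that $\log^2L$ in Lemma 1 can be replaced by $\log L$, which would make the lower bound in Theorem 1 sharp throughout. The limiting distributions at steps other than $\nu=2$ also remain open.

Our results are asymptotic and concern one region in a population of constant size; we have not assessed their accuracy by simulation or on data. Lemma 1 and the upper bound in Theorem 1 remain valid if the recombination rates between consecutive sites vary but are at least $\rho$, so they also cover genes scattered along a chromosome. Our lower bounds need the total map length to be of order $L$.

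## Supplementary material

### S1. *Notation and quoted results*

The positive constants $c$ and $C$ depend only on fixed parameters. High probability means probability tending to one, and $\preceq$ is the positive semidefinite order. For $m\in(0,1/2)$ let $J(m)=\{j:m\leq f_j\leq1-m\}$, and define

$$u_{aj}=\frac{h_{aj}-f_j}{\{f_j(1-f_j)\}^{1/2}},\qquad Z_{ij}=\frac{u_{2i-1,j}+u_{2i,j}}{2^{1/2}},\qquad\tilde A(m)=\frac1n\sum_{j\in J(m)}Z_jZ_j^{\mathrm T},$$

where $Z_j$ is the $j$th column. Unless stated otherwise $m=m_0$, and we write $J$, $\tilde A$ and $\tilde p=|J|$. Put $u_a=(u_{aj})_{j\in J}$, $z_i=(Z_{ij})_{j\in J}$ and $K_{ab}=u_a^{\mathrm T}u_b$.

Given $\pi$, the vectors $u_a$ and $z_i$ are centred and have the same covariance matrix $\Gamma$, with unit diagonal. By Lemma 1, $\lambda=\|\Gamma\|_2\leq C\|V\|_2=O_{\mathrm p}(\log^2L)$. Because alleles are binary, for $j\in J$,

$$c\leq u_{aj}^2\leq C,\qquad u_{aj}^2-1=c_ju_{aj},\qquad c_j=\frac{1-2f_j}{\{f_j(1-f_j)\}^{1/2}},\qquad |c_j|\leq C.\tag{S1}$$

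We use the following facts.

(a) If $v_1,\ldots,v_m$ are independent and identically distributed in $\mathbb R^r$, then (Rudelson, 1999; Vershynin, 2012, Theorem 5.48)

$$E\Big\|\sum_iv_iv_i^{\mathrm T}\Big\|_2\leq2m\|Ev_1v_1^{\mathrm T}\|_2+C\log\{2\min(m,r)\}\,E\max_i\|v_i\|_2^2.$$

(b) If $Y$ is a sum of independent positive semidefinite $r\times r$ matrices of norm at most $R$, then $\operatorname{pr}(\|Y\|_2\geq v)\leq r(e\|EY\|_2/v)^{v/R}$ for $v\geq\|EY\|_2$ (Tropp, 2012, Theorem 1.1).

(c) A martingale $M$ started at zero, with increments bounded by $R$ and total conditional variance at most $s^2$, satisfies $\operatorname{pr}(|M|\geq v)\leq2\exp\{-v^2/(2s^2+2Rv)\}$ (Freedman, 1975).

(d) Two sites $j$ and $j'$ follow the two-locus model with recombination parameter $\rho|j-j'|$. As this parameter diverges, the mixed moments of $(f_j,f_{j'})$ factorize (Ethier, 1979; Bhaskar & Song, 2012, Proposition 1). By Chebyshev's inequality, $|J\cap I|/|I|\to\mu$ in probability for any nonrandom intervals $I$ with $|I|\to\infty$.

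(e) For any $t>0$ the sample also has the following *genealogical construction* (Hudson, 1983; Griffiths & Marjoram, 1997). A lineage is a set of pairs $(a,j)$, and initially each haplotype is one lineage. Backwards in time, each pair of lineages merges at rate 1. Each lineage is cut at each boundary between sites at rate $\rho/2$, and mutates at each site at rate $\theta/2$. The lineages present at time $t$ receive independent haplotypes from a stationary population that is independent of this history. Their alleles are passed down, being flipped at each mutation.

(f) Let $\mathcal I$ be an exchangeable random set of individuals with $|\mathcal I|=o_{\mathrm p}(n)$. Then $\|(I_n-P_X)v\|_2=o_{\mathrm p}(1)$ uniformly over unit vectors $v$ supported on $\mathcal I$. Indeed, the squared norm is at most $\sum_{i\in\mathcal I}(I_n-P_X)_{ii}$, whose mean given $|\mathcal I|$ is $d|\mathcal I|/n$.

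### S2. *Proof of Lemma 1*

Fix an integer $k\geq2$ and an interval $I$ of $s\geq2$ sites. In this proof $V$ denotes the submatrix for $I$, and $\bar h=(h_j-f_j)_{j\in I}$. We apply the three terms of (2) to $\Phi=\operatorname{tr}V^k$.

The covariance matrix under $(1-\epsilon)\pi+\epsilon1_h$ is $(1-\epsilon)(V+\epsilon\bar h\bar h^{\mathrm T})$. Taking the coefficient of $\epsilon^2$ in $\Phi$ and averaging over $h$ shows that the drift term equals

$$\left\{\binom k2-k^2\right\}\operatorname{tr}V^k+\frac k2\sum_h\pi(h)\sum_{i=0}^{k-2}(\bar h^{\mathrm T}V^i\bar h)(\bar h^{\mathrm T}V^{k-2-i}\bar h).$$

By Hölder's inequality in an eigenbasis of $V$, each product is at most $\|\bar h\|_2^2\,\bar h^{\mathrm T}V^{k-2}\bar h$. Since $\|\bar h\|_2^2\leq s$, the drift term is at most $\binom k2s\operatorname{tr}V^{k-1}$.

Mutation changes $V$ at rate $(\theta/2)I_s-2\theta V$, so it contributes at most $(k\theta/2)\operatorname{tr}V^{k-1}$.

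Recombination preserves allele frequencies. At a boundary $r$ inside $I$ it changes $V$ at rate $(\rho/2)(V^{(r)}-V)$, where $V^{(r)}$ is $V$ with the two off-diagonal blocks set to zero. Boundaries outside $I$ have no effect. Stationarity therefore gives

$$\rho\sum_rE\operatorname{tr}\{V^{k-1}(V-V^{(r)})\}\leq\{(k-1)s+\theta\}\,E\operatorname{tr}V^{k-1},\tag{S2}$$

where the sum is over the $s-1$ inner boundaries.

Define $\phi(I)=(s^{-1}E\operatorname{tr}V^k)^{1/k}$, and let $I_r^-$ and $I_r^+$ be the two parts of $I$ separated by $r$. Hölder's inequality for the normalized trace $s^{-1}E\operatorname{tr}$ yields

$$s^{-1}E\operatorname{tr}(V^{k-1}V^{(r)})\leq\phi(I)^{k-1}\max\{\phi(I_r^-),\phi(I_r^+)\},\qquad s^{-1}E\operatorname{tr}V^{k-1}\leq\phi(I)^{k-1}.$$

Substituting in (S2), we obtain

$$\phi(I)\leq\frac1{s-1}\sum_r\max\{\phi(I_r^-),\phi(I_r^+)\}+\frac{2k+\theta}\rho.$$

Let $\phi_s$ be the maximum of $\phi(I)$ over intervals of at most $s$ sites. For at least half of the boundaries, both parts contain at most three quarters of the sites of $I$. Hence, for $s\geq2$,

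$$\phi_s\leq\tfrac12\phi_{3s/4}+\tfrac12\phi_s+(2k+\theta)/\rho.$$

Since $\phi_s\leq1/4$ for $s<2$, iteration gives $\phi_L\leq Ck\log L$. For the full region, $E\|V\|_2\leq L^{1/k}\phi_L$, and the choice $k=\max(2,\lceil\log L\rceil)$ proves the lemma.

Each summand in (S2) is nonnegative, by Hölder's inequality and the fact that $V^{(r)}$ is the average of $V$ and an orthogonal conjugate of $V$. So (S2) persists for unequal recombination rates that are at least $\rho$, as claimed in § 3. ∎

### S3. *Three auxiliary lemmas*

Put $\delta=(n^{-1}\log L)^{1/2}$ and $\Delta=\log^2L+\delta\gamma\log L$. The first lemma replaces sample standardization by population standardization. Together with (d), it shows that $p/L\to\mu$.

**Lemma S1.** *We have $p-\tilde p=O_{\mathrm p}(L\delta)$, $\|\tilde A\|_2=O_{\mathrm p}(\log^2L+\gamma\log L)$, and*

$$\|A-P_X\tilde AP_X\|_2=O_{\mathrm p}(\Delta),\qquad\|A-P_X\tilde AP_X\|_{\mathrm F}^2=O_{\mathrm p}(L\delta\Delta).$$

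*For fixed $0<m_1<m_0<m_2<1/2$, with high probability*

$$\tfrac12P_X\tilde A(m_2)P_X\preceq A\preceq2P_X\tilde A(m_1)P_X.\tag{S3}$$

*Proof.* Apply Hoeffding's inequality given $\pi$, with a union bound over sites. With high probability the sample frequencies satisfy $\max_j|\hat f_j-f_j|\leq\delta$. Likewise $\|Z_j\|_2^2=n\{1+O(\delta)\}$ and $\|(I_n-P_X)Z_j\|_2^2=O(\log L)$ uniformly over $J(m_1)$. Now $A$ is the sum of $P_XZ_jZ_j^{\mathrm T}P_X/\|P_XZ_j\|_2^2$ over the retained sites, so (S3) follows.

The retained set differs from $J$ only within $J_0=\{j:|\min(f_j,1-f_j)-m_0|\leq\delta\}$, and $E|J_0|=O(L\delta)$. With $B=n^{-1}\sum_{j\in J_0}Z_jZ_j^{\mathrm T}$,

$$\pm(A-P_X\tilde AP_X)\preceq P_X(C\delta\tilde A+2B)P_X.$$

Fact (a) gives the bound on $\|\tilde A\|_2$, and also $\|B\|_2=O_{\mathrm p}(\Delta)$. The right-hand side therefore has norm $O_{\mathrm p}(\Delta)$ and trace $O_{\mathrm p}(L\delta)$. Finally, $\pm Y\preceq W$ implies $\|Y\|_2\leq\|W\|_2$ and $\|Y\|_{\mathrm F}^2\leq\|W\|_{\mathrm F}^2\leq\|W\|_2\operatorname{tr}W$. ∎

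The second lemma produces identical haplotypes. Let $\Theta=\theta L+\rho(L-1)$ and $\zeta=n/(n+\Theta)$.

**Lemma S2.** *If $k=k_n\geq1$ satisfies $\Theta\sum_{j\geq k}\zeta^j/j\to\infty$, then the number of disjoint groups of $k$ identical sampled haplotypes tends to infinity in probability.*

*Proof.* In (e), let $t\to\infty$ and stop following a lineage at its first cut or mutation, which occurs at rate $\Theta/2$. Haplotypes that have merged by then are identical. The resulting partition of the $2n$ haplotypes has the Ewens distribution with parameter $\Theta$ (Ewens, 1972; Kingman, 1982).

This is also the partition into families of a unit-rate pure birth process with immigration rate $\Theta$, observed when the population reaches size $2n$ (Tavaré, 1987). At time $-\log(1-\zeta)$, the numbers of families of sizes $j=1,2,\ldots$ are independent Poisson variables with means $\Theta\zeta^j/j$. The population size then has mean $n$ and variance $n+n^2/\Theta$, so it is below $2n$ with high probability. Families only grow afterwards. ∎

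The third lemma reduces the matrix to its large entries. Given $0<x\leq L$, say that haplotypes $a\neq b$ are *linked* if $|K_{ab}|>x$. Form a multigraph on the individuals with one edge for each link. Let $K^>$ retain the linked entries of $K$, let $Q$ be the $n\times2n$ matrix with rows $(e_{2i-1}+e_{2i})^{\mathrm T}/2^{1/2}$, and put $S=QK^>Q^{\mathrm T}$.

**Lemma S3.** *Let $\eta=Lx^{-2}\log^3L$ and suppose that $n\eta\to0$. Then the following hold.*

(i) *With high probability, $\max_a|K_{aa}-\tilde p|\leq x$ and the multigraph has no loops or multiple edges. The number of edges is $o_{\mathrm p}(n)$.*

(ii) *The probability of a component with at least $r$ individuals is at most $en(4en\eta)^{r-1}+o(1)$.*

(iii) *We have $\|n\tilde A-\tilde pI_n-S\|_2=O_{\mathrm p}(x\log n)$, and*

$$\|nA_1-S\|_2=O_{\mathrm p}(x\log n+n\Delta)+o_{\mathrm p}(1)\|S\|_2.\tag{S4}$$

*Proof.* Condition on $\pi$, and work on the event $C\lambda\leq\log^3L$, which has high probability. For every value of $u_a$ and $b\neq a$,

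$$E(K_{ab}^2\mid u_a)=u_a^{\mathrm T}\Gamma u_a\leq\eta x^2.\tag{S5}$$

Hence a link has conditional probability at most $\eta$, whatever the haplotype at one end. By (S1), $K_{aa}-\tilde p$ is linear in $u_a$, with variance at most $\eta x^2$.

The expected numbers of exceptional diagonal entries, loops, double edges and edges are therefore $O(n\eta)$, $O(n\eta)$, $O(n^2\eta^2)$ and $O(n^2\eta)$. This proves (i). By successive removal of leaves, a specified tree on $r$ individuals is present with probability at most $(4\eta)^{r-1}$. There are $\binom nrr^{r-2}\leq(en)^r$ such trees, which proves (ii).

For (iii), let $g(u,u')=u^{\mathrm T}u'\,1(|u^{\mathrm T}u'|\leq x)$, and let $K^<$ have off-diagonal entries $g(u_a,u_b)$ and zero diagonal. On $L^2(\pi)$ the kernel $u^{\mathrm T}u'$ has operator norm $\lambda$. By (S5) and Schur's test, the discarded part has norm at most $\eta x$. Since $\lambda\leq\eta x$, the operator with kernel $g$ has norm at most $2\eta x$.

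Split the haplotype indices into two sets by fair coin tosses. The matrix $K^<$ is four times the average of its block with rows in the first set and columns in the second. It thus suffices to bound the block for a fixed split.

Given the column haplotypes, the rows $v_a$ are independent and identically distributed. Their second moment matrix is the Gram matrix of the functions $g(\cdot,u_b)$ in the finite-dimensional space $L^2(\pi)$. Applying (a) to these functions and using (S5) bounds its expected norm by $Cx^2(n\eta^2+\eta\log n)$.

Given $u_a$, the variable $\|v_a\|_2^2/x^2$ is a sum of independent terms in $[0,1]$ with total mean at most $2n\eta$. So $E\exp(\|v_a\|_2^2/x^2)\leq e^{4n\eta}$, and $E\max_a\|v_a\|_2^2\leq Cx^2\log n$. A second application of (a), now to the rows, gives

$$E\|K^<\|_2^2\leq Cx^2\{(n\eta)^2+n\eta\log n+\log^2n\}.$$

Since $n\tilde A=QKQ^{\mathrm T}$ and $QQ^{\mathrm T}=I_n$, the first assertion of (iii) follows. Lemma S1 then gives $\|nA_1-P_XSP_X\|_2=O_{\mathrm p}(x\log n+n\Delta)$. The matrix $S$ is supported on an exchangeable set of $o_{\mathrm p}(n)$ individuals, so (f) yields (S4). ∎

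### S4. *Proof of Theorem 1*

For the upper bound, by (S3) it suffices to treat $\tilde A(m_1)$. Its norm is that of $n^{-1}\sum_iz_iz_i^{\mathrm T}$, whose summands have norm at most $C\gamma$. Put $w=\gamma/\log L$ and $v=eM\gamma\log L/\log(1+w)$. On the event $\lambda\leq M\log^2L$,

$$e\lambda/v\leq w^{-1}\log(1+w)\leq(1+w)^{-1/2}.$$

By (b), the conditional probability that the norm exceeds $v$ is then at most $L^{1-eM/(2C)}$. By Lemma 1, the complementary event has probability $O(1/M)$. This proves the upper bound.

For the lower bound use $m=m_2$, and let $Z$ have columns $Z_j$, $j\in J(m_2)$. Since $E\|(I_n-P_X)Z\|_{\mathrm F}^2\leq dL$, (S3) and the inequality $\|\Sigma\|_2\geq p/n$ give

$$\|\tilde A(m_2)\|_2\leq2\|\Sigma\|_2+O_{\mathrm p}(\gamma)=O_{\mathrm p}(\|\Sigma\|_2).$$

Let $k=\lfloor\log L/\{4\log(1+\Theta/n)\}\rfloor$. The claimed lower bound is at most $C(k+1)\gamma$, so we may assume that $k\geq1$, and need only show that $\|\tilde A(m_2)\|_2\geq ck\gamma$ with high probability. We have

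$$\Theta\sum_{j=k}^{2k-1}\zeta^j/j\geq\Theta\zeta^{2k}/2\geq\Theta L^{-1/2}/2\to\infty.$$

Lemma S2 therefore supplies $k$ identical haplotypes. Their common vector $u$ has $\|u\|_2^2\geq cL$ with high probability, by (S1) and (d).

By (a), the number of haplotypes $b$ with $u_b^{\mathrm T}u<-\|u\|_2^2/2$ is at most

$$4\Big\|\sum_bu_bu_b^{\mathrm T}\Big\|_2\big/\|u\|_2^2=O_{\mathrm p}(nL^{-1}\log^2L+\log L)=o_{\mathrm p}(n).$$

By exchangeability we may form individuals by pairing the haplotypes uniformly at random. With high probability, at least half of the $k$ copies then have partners outside this exceptional set. At least $k/4$ individuals thus satisfy $z_i^{\mathrm T}u\geq\|u\|_2^2/8^{1/2}$, and $\|\tilde A(m_2)\|_2\geq k\|u\|_2^2/(32n)$. ∎

### S5. *Proof of Theorem 2*

Apply Lemma S3 with $x=L/\log^2L$. Then $n\eta=\gamma^{-1+o(1)}$ and $x\log n+n\Delta=o(L)$. Fix $\epsilon\in(0,1)$ and put $k_\pm=1+\lfloor(1\pm\epsilon)\kappa\rfloor$. The following statements hold with high probability.

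Since $\gamma^\kappa=n$ and $k_+\geq(1+\epsilon)\kappa$, we have $en(4en\eta)^{k_+}\to0$. Every component therefore has at most $k_+$ individuals. By Lemma S3(i), $S$ has zero diagonal, and each nonzero entry is $K_{ab}/2$ for a single link. By the Cauchy–Schwarz inequality, $|K_{ab}|\leq\tilde p+x$. Hence

$$\|S\|_2\leq(k_+-1)(\tilde p+x)/2.$$

Identical haplotypes are linked, so they belong to distinct individuals in one component. Thus $F\leq k_+$. On these $F$ individuals every off-diagonal entry of $S$ is at least $(\tilde p-x)/2$, so

$$\lambda_{\max}(S)\geq(F-1)(\tilde p-x)/2.$$

Also $\Theta\zeta^{k_-}/k_-\geq n^{\epsilon-o(1)}$, and Lemma S2 gives $F\geq k_-$.

Finally, $\|\Sigma\|_2=p/(n-d)+\lambda_{\max}(A_1)$. By (S4),

$$\{1-o_{\mathrm p}(1)\}\frac{1+F}2\leq\frac np\|\Sigma\|_2\leq\{1+o_{\mathrm p}(1)\}\frac{1+k_+}2.$$

If $\kappa$ has a noninteger limit, then $k_-=k_+=1+\lfloor\kappa\rfloor$ for small $\epsilon$ and large $n$. If $\kappa\to\infty$, then $k_\pm/\kappa\to1\pm\epsilon$, and we let $\epsilon\to0$. ∎

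### S6. *Proof of Theorem 3*

Put $\ell=n(2L/\rho)^{1/2}$, so that $L/\ell\to\tau$. We first find the distribution of the large entries of $K$.

**Lemma S4.** *Under the conditions of Theorem 3, the number of pairs $a<b$ with $|K_{ab}|>\mu\ell w$ converges in distribution to a Poisson variable with mean $w^{-2}$ if $0<w<\tau$, and to zero if $w>\tau$.*

*Proof.* Use construction (e) with $t=\omega/\ell$, where $\omega=\log^3L$.

*Step 1: mergers are rare.* Mark a boundary of haplotype $a$ when a cut first separates its two adjacent sites. The marking times for a given $a$ are independent exponential variables of rate $\rho/2$. Call the intervals between marks *fragments*. Each fragment lies within one lineage.

Since $Lt\geq c\omega$, binomial and geometric tail bounds give the following, outside an event of probability smaller than any power of $L$. At time $t$ every haplotype has at most $\rho Lt$ fragments, each of length at most $\ell/\log^{3/2}L$, and at most $\theta Lt$ mutated sites.

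An $(a,b)$-merger joins a lineage carrying part of $a$ to one carrying part of $b$, where $a=b$ is allowed. While the bound on the number of fragments holds, such mergers occur at rate at most $(\rho Lt)^2$. Moreover

$$q=(\rho Lt)^2t=O(\omega^3L^{1/2}n^{-3})=o(n^{-3/2}).$$

Since $nq\to0$ and $n^2q^2\to0$, with high probability there is no $(a,a)$-merger and no pair has two $(a,b)$-mergers. Then every lineage carries at most one fragment of each haplotype. The set $I_{ab}$ of sites at which $a$ and $b$ have the same ancestor at time $t$ is either empty or the intersection of the two fragments that merged.

Call a haplotype *fresh* until a lineage carrying part of it takes part in a merger. A given haplotype fails to be fresh at time $t$ with probability $o(n^{-1/2})$.

*Step 2: long shared intervals.* Fix $0<w<\tau$. Call a merger long if the two fragments overlap in more than $w\ell$ sites. For a given pair $(a,b)$, long mergers occur at rate at most $L/(w\ell)$, and $tL/(w\ell)=O(\omega/n^2)$. The expected number of long mergers in which $a$ or $b$ is no longer fresh, summed over all pairs, is therefore $o(\omega n^{-1/2})$.

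Long mergers of fresh pairs form a counting process with unit jumps. Give each haplotype its own independent clocks for cuts, used as long as it is fresh. Let $\Lambda_{ab}$ be the integral over $[0,t]$ of the number of long overlaps determined by the clocks of $a$ and $b$. By the preceding estimate, the compensator at time $t$ differs from $\sum_{a<b}\Lambda_{ab}$ by $o_{\mathrm p}(1)$. This sum is a U-statistic with terms of size $O(\omega/n^2)$, so its variance is $O(\omega^2/n)$.

To find its mean, put $r=\lfloor w\ell\rfloor+1$. At time $s$, each boundary is unmarked in both haplotypes with probability $e^{-\rho s}$. Counting the left endpoints of overlaps gives

$$E\Lambda_{ab}=\int_0^t\{1+(L-r)(1-e^{-\rho s})\}e^{-\rho s(r-1)}\,\mathrm ds=\frac{L\{1+o(1)\}}{\rho r(r-1)}.$$

The last expression is exact without the $o(1)$ when $t=\infty$, and the tail is negligible because $rt\to\infty$. Expected segment counts of this kind are familiar from work on identity by descent (Palamara et al., 2012; Carmi et al., 2014).

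There are $n(2n-1)$ pairs, so the compensator tends to $w^{-2}$ in probability. A unit-jump counting process with a continuous compensator is a unit-rate Poisson process evaluated at that compensator. Hence the number of pairs with $|I_{ab}|>w\ell$ is asymptotically Poisson with mean $w^{-2}$. For $w>\tau$ this number is eventually zero.

*Step 3: shared intervals determine the entries.* Define $J$, $u_a$ and $K$ from the frequencies in the ancestral population of (e). Removing the mutations changes each $K_{ab}$ by $O(Lt)=o(\ell)$.

Condition on the history and on that population, and reveal the ancestral haplotypes one at a time. For $j\in J\setminus I_{ab}$, the product $u_{aj}u_{bj}$ is linear in the standardized allele of the later-revealed ancestor, with a bounded predictable coefficient. For $j\in J\cap I_{ab}$, the same is true of $u_{aj}u_{bj}-1$, by (S1).

Thus $K_{ab}-|J\cap I_{ab}|$ is the final value of a martingale whose increments involve disjoint sets of sites. By Step 1 the increments are at most $C\ell/\log^{3/2}L$. The total conditional variance is at most $C\lambda L$. Fact (c) and a union bound give $\max_{a<b}|K_{ab}-|J\cap I_{ab}||=o_{\mathrm p}(\ell)$.

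For any small $w>0$, only $O_{\mathrm p}(1)$ of the intervals are longer than $w\ell$. They are independent of $J$, so (d) applies to them. For the others, $||J\cap I_{ab}|-\mu|I_{ab}||\leq w\ell$. Letting $w\to0$,

$$\max_{a<b}\big|K_{ab}-\mu|I_{ab}|\big|=o_{\mathrm p}(\ell).$$

As $w^{-2}$ is continuous, the conclusion of the lemma holds in the genealogical construction.

*Step 4: return to the original construction.* Define $\hat K$ as $K$, but with sample frequencies in place of population frequencies, including in the definition of $J$. It is a function of the sample alone, so it has the same law in both constructions.

In both, $\max_j|\hat f_j-f_j|\leq2\delta$ with high probability. For the genealogical construction this follows from Hoeffding's inequality applied to the fresh haplotypes. They are conditionally independent, they make up all but a fraction $o_{\mathrm p}(n^{-1/2})$ of the sample, and mutation shifts their means by at most $\theta t=o(\delta)$.

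As in Lemma S1, only $O_{\mathrm p}(L\delta)$ sites lie within $2\delta$ of the frequency cut-off. Each other site changes an entry by $O(\delta)$. So in both constructions $\max_{a,b}|\hat K_{ab}-K_{ab}|=O_{\mathrm p}(L\delta)$, which is $o_{\mathrm p}(\ell)$ because $L\leq n^{3-\xi}$. The limit therefore carries over. ∎

To prove the theorem, apply Lemma S3 with $x=\ell/\log^2L$, so that $\eta=O(n^{-2}\log^7L)$. Since $n^3\eta^2\to0$, with high probability the multigraph is a matching. The nonzero eigenvalues of $S$ are then $\pm K_{ab}/2$, one pair for each link. By Lemma S4,

$$\frac{2\|S\|_2}{\mu\ell}=\frac{2\lambda_{\max}(S)}{\mu\ell}\to\min(\tau,\mathcal E^{-1/2})$$

in distribution. Also $x\log n+n\Delta=o(\ell)$, so (S4) gives

$$\|nA_1-S\|_2=o_{\mathrm p}(\ell).\tag{S6}$$

It remains to observe that $\mu\ell/(2n)=\mu L/(2\rho L)^{1/2}$ and that $\|\Sigma\|_2-p/n=\lambda_{\max}(A_1)+o(L^{1/2})$. ∎

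### S7. *Proofs of the corollaries*

*Proof of Corollary 1.* Necessity follows from $\|\Sigma\|_2\geq p/n$. The upper bound in Theorem 1 is $O(L^{1/4}\log L)$ if $\gamma\leq L^{1/4}$, and $O(\gamma)$ otherwise. Both are $o(L^{1/2})$ when $L=o(n^2)$. ∎

*Proof of Corollary 2.* Under the null hypothesis the numerator of $T_{\mathrm H}$ is $\varepsilon^{\mathrm T}A_1\varepsilon$, and $\operatorname{tr}A_1=0$. By diagonalization and Lyapunov's theorem it suffices to prove that $\|A_1\|_2/\|A_1\|_{\mathrm F}\to0$ in probability. Passing to subsequences leaves three cases.

First suppose that $L\leq n^{7/4}$. By Corollary 1, $\|A_1\|_2=o_{\mathrm p}(L^{1/2})$. The matrix $\tilde A-P_X\tilde AP_X$ has rank at most $2d$, and $\delta\Delta\to0$. Lemma S1 therefore gives

$$\Big\|A_1-\tilde A+\frac p{n-d}I_n\Big\|_{\mathrm F}=o_{\mathrm p}(L^{1/2}).$$

Given $\pi$, the U-statistic $\sum_{i\neq i'}(z_i^{\mathrm T}z_{i'})^2$ has mean $n(n-1)\operatorname{tr}\Gamma^2$, and $\operatorname{tr}\Gamma^2\geq\tilde p$. Its variance is at most

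$$Cn^2E(z_1^{\mathrm T}z_2)^4+Cn^3E(z_1^{\mathrm T}\Gamma z_1)^2\leq C(n^2L^2+n^3L\lambda)\operatorname{tr}\Gamma^2.$$

The ratio of the variance to the squared mean is $O_{\mathrm p}(L/n^2+\lambda/n)=o_{\mathrm p}(1)$. Keeping only the off-diagonal entries, we obtain $\|A_1\|_{\mathrm F}^2\geq p\{1-o_{\mathrm p}(1)\}$.

Next suppose that $n^{7/4}\leq L=o(n^2)$. Lemma S3 with $x=L/\log^2L$ shows that, with high probability, the multigraph is a matching and $\|S\|_2\leq(\tilde p+x)/2$. It also gives $\|nA_1-S\|_2=o_{\mathrm p}(L)$. Since $\Theta\zeta^2\asymp n^2/L\to\infty$, Lemma S2 supplies a diverging number of identical pairs. Hence a diverging number of eigenvalues of $A_1$ equal $\|A_1\|_2\{1-o_{\mathrm p}(1)\}$.

Finally, suppose that the conditions of Theorem 3 hold. The matrix $W=2nA_1/(\mu\ell)$ has $\|W\|_2=O_{\mathrm p}(1)$. Fix integers $i_0<i_1$ with $2^{-i_0}<\tau$. By Lemma S4 and Chebyshev's inequality, with probability at least $1-\sum_{i\geq i_0}4^{1-i}-o(1)$, there are at least $4^i/2$ pairs with $|K_{ab}|>\mu\ell2^{-i}$ for every $i_0\leq i\leq i_1$. On this event (S6) and Weyl's inequality give

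$$\|W\|_{\mathrm F}^2\geq\sum_{i=i_0+1}^{i_1}\frac{4^i-4^{i-1}}2\,4^{-i}-o_{\mathrm p}(1)=\frac38(i_1-i_0)-o_{\mathrm p}(1).$$

Taking $i_0$ and then $i_1$ large shows that $\|W\|_{\mathrm F}\to\infty$ in probability. ∎
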